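# Sequential risk-averse scenario decision-making with data generated in closed loop

Claude

*Autonomous unpublished manuscript*

***Abstract*— A risk-averse scenario scheme solves a fixed optimization program over the last $N$ observations, and applies the solution only if $k$ of them suffice to determine it. Its known guarantees require independent observations, although decisions often affect the data that follow. Here the law of each observation is chosen from a given family as an arbitrary function of the past. We prove that the average number of mistakes tends to zero as $N$ grows, for every program and every such choice, if and only if the family is uniformly integrable. Convergence also holds for every stationary process with conditional densities, without any mixing condition. If the densities are at most $L$ relative to an unknown probability measure, the mistake rate is $O(\sqrt{(kL/N)\ln(eNL/k)})$. When this expression is below one, $L\ge2$ and $k\ge\ln(NL/k)\ge9$, its order is attained, logarithm included. Finally, if the log-density has tail at most $b^{-\alpha}$, the worst-case window needed for a small fixed mistake rate is linear in $k$ for $\alpha>1$ and doubly exponential in $k$ for $0<\alpha<1$.**

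## I. Introduction and problem statement

Scenario optimization, [2]–[4], enforces an uncertain constraint only at the values of the uncertainty that have been observed. Each $\delta\in\Delta$ specifies a convex set $\mathcal X_\delta\subseteq\mathbb R^d$. A finite list $S$ of observations, called *scenarios*, defines the program

$$
\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to:}\quad x\in\bigcap_{\delta\in S}\mathcal X_\delta, \tag{1}
$$

where $\mathcal X$ and $c$ are convex. We write $x(S)$ for its solution and $\mathcal V(x)=\{\delta:x\notin\mathcal X_\delta\}$ for the *violation set* of $x$. The *complexity* is the least number of scenarios of $S$ from which $x(S)$ can be recovered.

Garatti, Carè and Campi [1] studied the following sequential use of (1). Fix a window length $N$ and a threshold $k\ge1$. At time $t\ge N$, compute $x_t=x(\delta_{t-N+1},\dots,\delta_t)$ and its complexity $s_t$. Apply $x_t$ if $s_t\le k$, and reject it otherwise. The indicator of a *mistake* and the *mistake rate* are

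$$
M_t=\mathbb 1\big(s_t\le k,\ \delta_{t+1}\in\mathcal V(x_t)\big),\qquad
R=\limsup_{T\to\infty}\frac1T\sum_{t=N}^{N+T-1}\mathbb E[M_t].
$$

For i.i.d. scenarios and non-degenerate programs, [1] bounds $R$ by a quantity close to $k/N$.

The intended applications are control, investment and prediction. There, a window is used because the environment changes, and the decisions may themselves be a cause of the change. This leads to the question addressed here: *which dependence of the data on the past can the scheme tolerate, and how long must its window be?*

### A. Existing results and their limits

*1) Independent scenarios:* The i.i.d. theory is highly developed. The risk is bounded through the dimension in [2], [3] and through the complexity in [4], [5], and exact worst-case tails have recently been found in [6]. Independent scenarios with a drifting law are treated in [7]. The closed-loop analysis of predictive control in [8] draws new independent scenarios at every step. These results do not let the scenarios in the window react to one another.

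*2) Smoothed online learning:* In this model, [9], each observation has a conditional density at most $L$ relative to a fixed measure. For classes of VC dimension $v$ and an unknown measure, the optimal regret over $T$ rounds is $\sqrt{vLT}$ up to logarithms, [10], [11]. The closest work to ours is that of Blanchard, Shetty and Rakhlin [12]. They show that a family of conditional laws makes all VC classes learnable exactly when it is *generalized smooth*, which is equivalent to uniform integrability.

This theory does not cover (1), whose violation sets can have infinite VC dimension already for $d=2$. Indeed, any subset of a finite set of points on a circle can be cut out by a convex constraint. The method of [12] does not carry over either. It sets aside the small fraction of observations that have a large density, whereas in (1) a single such observation can determine the solution, and can encode the location of every scenario before it.

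### B. The contribution of this paper

We obtain three results for the scheme of [1].

1. A family of conditional laws guarantees $R\to0$ as $N\to\infty$, for all programs, if and only if it is uniformly integrable (Corollary 1). Necessity is easy and parallels [12]. Sufficiency is the main result, and follows from a bound that does not involve $d$ (Theorem 1). The analogous statement for general compression rules is false (Remark 3).
2. For densities bounded by $L$, we give an explicit square-root bound. For sufficiently large thresholds, its logarithmic factor cannot be removed (Theorem 2).
3. For unbounded densities, each unit of complexity can compound the required window. A log-density tail $b^{-\alpha}$ leads in the worst case to $N=\Theta(k)$ if $\alpha>1$, and to $\ln\ln N\sim k\ln(1/\alpha)$ if $\alpha<1$ and the target rate is small (Theorem 3).

Section II sets out the assumptions, Section III states the results, and Section IV applies them to interval prediction. The longer proofs are in the appendices.

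## II. Mathematical preliminaries

The space $\Delta$ is standard Borel, and all maps and events associated with (1) are assumed measurable. We write $[n]=\{1,\dots,n\}$. Intervals of times contain integers only.

*Assumption 1 (existence and uniqueness):* For every finite list $S$, including the empty one, (1) has a solution. It is made unique by successively minimizing fixed convex tie-break functions. $\star$

*Definition 1 (complexity):* A *support list* of $S$ is a sublist $B$ with $x(B)=x(S)$. The complexity is the length of a shortest support list. $\star$

This is the definition of [5]. For non-degenerate programs it gives the number of support constraints, as in [1]. We do not assume non-degeneracy.

Apart from the feasibility of $x(S)$ for $S$, our upper bounds use only the following *stability* property:

$$
B\subseteq S'\subseteq S\ \text{ and }\ x(B)=x(S)\quad\Longrightarrow\quad x(S')=x(S). \tag{2}
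$$

It holds because $x(S)$ is feasible for $S'$ and is the best point of the larger feasible set defined by $B$.

Let $P_t$ be the conditional law of $\delta_t$ given $\delta_1,\dots,\delta_{t-1}$. Past decisions are functions of past scenarios, so $P_t$ may depend on them.

*Assumption 2 (densities with tail $\eta$):* There is a probability measure $\mu$ relative to which each $P_t$ has a density $p_t$, jointly measurable in its argument and in the past. The variables $\iota_t=\max\{0,\ln p_t(\delta_t)\}$ satisfy

$$
\mathbb P\{\iota_t>b\}\le\eta(b)\qquad\text{for all }t\ge1,\ b\ge0,
$$

where $\eta:[0,\infty)\to[0,1]$ is non-increasing and tends to zero. $\star$

One may read $\iota_t$ as the information that $\delta_t$ carries about the past and the current time. It vanishes for i.i.d. data with law $\mu$. The assumption only asks that it be bounded in probability. The user need not know $\mu$.

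*Remark 1 (hidden variables):* Suppose that $\delta_t$ has density $q_t$ given a larger past, and that $q_t(\delta_t)$ is bounded in probability uniformly in $t$. Then Assumption 2 holds for some $\eta$. Indeed, $p_t$ is a conditional average of $q_t$, so Jensen's inequality gives

$$
\mathbb P\{p_t(\delta_t)>2L\}\le2\,\mathbb E\!\int(p_t-L)^+d\mu\le2\,\mathbb E\!\int(q_t-L)^+d\mu\le2\,\mathbb P\{q_t(\delta_t)>L\}.\quad\star
$$

*Definition 2 (uniform integrability):* A family $\mathcal U$ of probability measures on $\Delta$ is *uniformly integrable* if its members have densities relative to one probability measure $\mu$ and

$$
\lim_{L\to\infty}\ \sup_{P\in\mathcal U}P\{dP/d\mu>L\}=0.
$$

A process *follows* $\mathcal U$ if $P_t\in\mathcal U$ for every $t$ and every past. $\star$

We use one known criterion, [13, Section IV.9], also proved in [12, Section 3]. Suppose that $\sup_{P\in\mathcal U}P(A_n)\to0$ whenever $A_n\downarrow\emptyset$. Then there are a probability measure $\mu$ and a non-decreasing function $\rho$, with $\rho(0+)=0$, such that $P(A)\le\rho(\mu(A))$ for all $P\in\mathcal U$ and all measurable $A$. Since $\mu\{dP/d\mu>L\}\le1/L$, such a family is uniformly integrable.

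## III. Main results

### A. An impossibility result

*Proposition 1:* If $\mathcal U$ is not uniformly integrable, there are $\gamma>0$, a linear program in one variable and a process following $\mathcal U$ such that $R\ge\gamma$ for all $N,k\ge1$. $\star$

*Proof:* By the criterion above, there are $\gamma>0$, sets $A_n\downarrow\emptyset$ and laws $Q_n\in\mathcal U$ with $Q_n(A_n)\ge\gamma$ for all $n\ge1$. Let $f(\delta)$ be the finite number of sets $A_n$ containing $\delta$. Minimize $x\ge0$ subject to $x\ge f(\delta)$. The complexity is at most one. Draw $\delta_1$ from $Q_1$, and $\delta_{t+1}$ from $Q_n$ with $n=1+\max_{i\le t}f(\delta_i)$. Then $f(\delta_{t+1})\ge n>x_t$ with conditional probability at least $\gamma$. ■

### B. A valid bound on the mistake rate

*Theorem 1:* Let Assumptions 1 and 2 hold. Choose $L\ge1$, integers $0=n_0<n_1<\dots<n_{k+1}\le N$ and numbers $b_1,\dots,b_{k+1}\ge0$. Put $\lambda_j=k\,(b_j+2+\ln(1+n_{j-1}))$. The average of $\mathbb E[M_t]$ over any $N$ consecutive steps, and hence also $R$, is at most

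$$
\eta(\ln L)+\sum_{j=1}^{k+1}\left[n_{j-1}\,\eta(b_j)+3\sqrt{\frac{L\lambda_j}{n_j}}\,\right]. \tag{3}
$$

In particular, for fixed $k$ and $\eta$, we have $R\to0$ as $N\to\infty$, uniformly over programs and processes. $\star$

*Proof:* The bound (3) is proved in Appendix A. For the last assertion, fix $\varepsilon>0$ and take $L$ with $\eta(\ln L)\le\varepsilon/3$. For $j=1,\dots,k+1$, choose first $b_j$ and then $n_j$ so that

$$
n_{j-1}\eta(b_j)\le\frac{\varepsilon}{3(k+1)},\qquad
n_j=\max\left\{n_{j-1}+1,\ \left\lceil\frac{81(k+1)^2L\lambda_j}{\varepsilon^2}\right\rceil\right\}. \tag{4}
$$

Then (3) is at most $\varepsilon$ for every $N\ge n_{k+1}$. ■

The idea behind (3) is to cut the recent past into $k+1$ stretches of rapidly growing length. One stretch contains no member of a shortest support list. By stability, the data older than that stretch can be treated as fixed constraints. The newer data carry too little information to describe the stretch. It therefore acts as a validation sample, although the solution was computed after seeing it.

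*Corollary 1:* Fix $k\ge1$ and a nonempty family $\mathcal U$. For programs satisfying Assumption 1, the following are equivalent:

- (a) $\mathcal U$ is uniformly integrable;
- (b) $R\to0$ as $N\to\infty$, uniformly over programs and over processes following $\mathcal U$;
- (c) $R\to0$ as $N\to\infty$ for each program and each process following $\mathcal U$. $\star$

*Proof:* Under (a), Assumption 2 holds with $\eta(b)=\sup_{P\in\mathcal U}P\{dP/d\mu>e^b\}$, so Theorem 1 gives (b). Clearly (b) implies (c). By Proposition 1, (c) implies (a). ■

*Corollary 2:* Let $(\delta_t)_{t\in\mathbb Z}$ be stationary. Suppose that the law of $\delta_0$ given its entire past almost surely has a density relative to a fixed $\sigma$-finite measure. Then, for fixed $k$, the probability of a mistake tends to zero as $N\to\infty$, uniformly over programs satisfying Assumption 1. $\star$

*Proof:* Replace the measure by an equivalent probability measure, and let $q_t$ be the density given the entire past. The variables $q_t(\delta_t)$ are finite and identically distributed, so Remark 1 and Theorem 1 apply. By stationarity, $\mathbb E[M_t]$ does not depend on $t$. ■

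*Remark 2 (almost sure frequencies):* Suppose that the tail bound of Assumption 2 holds conditionally on every past, as in Corollary 1. Then (3) also bounds the conditional mean frequency of mistakes in a block of $N$ steps, given the data preceding the first window of that block. Apply the strong law for bounded martingale differences to even and odd blocks separately. It follows that (3) almost surely bounds the upper limit of the observed frequency of mistakes. The same holds for (5) below. $\star$

*Remark 3 (compression alone is not enough):* Theorem 1 fails for rules that reconstruct a feasible decision from two scenarios but are not required to satisfy (2). Let $N$ be large and $m=\lfloor\frac12\log_2N\rfloor$. Give each scenario, independently, a uniform tag in $[N^2]$ and a uniformly random set $C\subseteq[N^2]$. With probability $1/m$, let it also carry the list of the tags of its $N$ predecessors. Under $\mu$, let a list be present with probability $1/2$ and let all entries be uniform. Then $\iota_t\le\ln2$ without a list and $\iota_t\le3N\ln N$ with one. Thus $\eta(b)=\min\{1,4/\ln(2+b)\}$ is valid for all large $N$.

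The rule retains one of the last $m$ scenarios that has a list, and one scenario of the window whose set $C$ contains the last $m$ tags. It rejects if there is no such pair. Its decision satisfies exactly the scenarios with a tag in the list or in $C$, and these include the whole window. A pair exists with probability at least $1-1/e-o(1)$. With probability tending to one, all sets $C$ in the window have size $(\frac12+o(1))N^2$. Hence the mistake rate exceeds $1/4$ for all large $N$. $\star$

### C. The rate for bounded densities

*Theorem 2:* Let $1\le k\le N$ and $L\ge1$, and put $Y=NL/k$.

(i) Under Assumptions 1 and 2 with $p_t\le L$, the average of $\mathbb E[M_t]$ over any $N$ consecutive steps is at most

$$
\frac LN+\sqrt{\frac{2kL\,(3+\ln Y)}{N}}. \tag{5}
$$

(ii) Suppose that $k\ge3$, $L\ge2$, $\ln Y\ge9$ and $N\ge kL\ln Y$. There are a process with $p_t\le L$ and a linear program in at most $2k$ variables, of complexity always at most $k$, such that

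$$
R\ge\frac1{1152}\sqrt{\frac{kL\min\{k,\ln Y\}}{N}}.\qquad\star
$$

*Proof:* See Appendix A for (i) and Appendix B for (ii). ■

In the range of (ii), the bound (5) has the exact order when $k\ge\ln Y$. For smaller $k$ it is within a factor $O(\sqrt{\ln Y})$ of the worst case.

### D. The length of the window

Let $N_\eta(k,\varepsilon)$ be the least $N_0$ such that $R\le\varepsilon$ for all $N\ge N_0$ and all programs and processes satisfying Assumptions 1 and 2. The recursion (4) bounds it by inverting $\eta$ once for each unit of complexity. The next result shows that such an iteration is unavoidable.

*Proposition 2:* Let $\eta(\ln2)=1$. Let $m_1,\dots,m_k$ be integers with $m_1\ge16$, and put $\pi_j=\eta(3m_j\ln m_j)$. Suppose that

$$
m_{j+1}\ge2m_j\quad\text{and}\quad\pi_{j+1}\ge\frac{\ln m_j}{m_j}\qquad(1\le j<k).
$$

There are a process satisfying Assumption 2 and a linear program in $2k$ variables, of complexity always at most $k$, such that $R\ge\pi_1(1-8/m_1)$ for $N=m_k$. $\star$

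*Proof:* See Appendix B. ■

*Theorem 3:* (i) If $\int_0^\infty\eta(b)\,db<\infty$ and $0<\varepsilon<1$, then $k<N_\eta(k,\varepsilon)\le Ck$, where $C$ depends only on $\eta$ and $\varepsilon$.

(ii) Let $\eta(b)=\min\{1,b^{-\alpha}\}$ with $0<\alpha<1$. There is $\varepsilon_0(\alpha)>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$,

$$
\ln\ln N_\eta(k,\varepsilon)=k\ln(1/\alpha)+O(\ln\ln k)\qquad\text{as }k\to\infty.\qquad\star
$$

*Proof:* Part (i) is proved in Appendix A.

For the upper bound in (ii), take $b_j=(3(k+1)n_{j-1}/\varepsilon)^{1/\alpha}$ in (4). Then

$$
\ln(1+n_j)\le\alpha^{-1}\ln(1+n_{j-1})+C_1\ln(k+1),
$$

with $C_1$ depending only on $\alpha$ and $\varepsilon$. Hence $\ln n_{k+1}=O(\alpha^{-k}\ln k)$.

For the lower bound, let $m_{j+1}$ be the largest integer with $3m_{j+1}\ln m_{j+1}\le(m_j/\ln m_j)^{1/\alpha}$. Then $\pi_{j+1}\ge(\ln m_j)/m_j$. If $m_1$ is large enough in terms of $\alpha$, we also have $m_{j+1}\ge2m_j$ and

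$$
\ln m_{j+1}\ge\alpha^{-1}\ln m_j-C_2\ln\ln m_j\ge\tfrac12(1+\alpha^{-1})\ln m_j,
$$

with $C_2$ depending only on $\alpha$. So $\ln m_j$ grows geometrically, and $\sum_j(\ln\ln m_j)/\ln m_j$ converges. Taking logarithms in the first inequality and summing gives $\ln\ln m_k\ge k\ln(1/\alpha)-O(1)$. By Proposition 2, $N_\eta(k,\varepsilon)>m_k$ whenever $\varepsilon<\varepsilon_0:=\pi_1/2$. ■

## IV. An example

### A. Interval prediction under feedback

As in [1], let the scenarios be input-output pairs $\delta_t=(u_t,y_t)$ with $u_t\in[0,1]$. Given a regressor map $\phi$ and a compact convex set $\Theta$, solve

$$
\min_{\theta\in\Theta,\ w\ge0}w\qquad\text{subject to:}\quad|y_i-\theta^\top\phi(u_i)|\le w,\quad t-N<i\le t,
$$

breaking ties by $\|\theta\|^2$. A controller selects a subinterval of $[0,1]$ of length $a$, using all past data and predictors in any way. The next input is drawn uniformly from that subinterval.

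### B. Usage of the theorems

Suppose first that $y_t$, given $u_t$ and the past, has a fixed unknown law $Q(\cdot\,|\,u_t)$. With $\mu(du,dy)=du\,Q(dy|u)$ we have $p_t\le1/a$. Thus $L$ is known although $\mu$ is not.

For $a=1/2$, $k=7$ and $N=70000$, Theorem 2 and Remark 2 give a long-run misprediction frequency below $7.2\%$, almost surely and for every controller. For i.i.d. data, [1] certifies $7.5\%$ with $N=100$. The guarantee against arbitrary feedback is therefore expensive, and Theorem 2(ii) shows that its square-root order cannot be improved for general programs.

Now let the plant have memory and vary in time:

$$
y_t=F_t(\delta_1,\dots,\delta_{t-1},u_t)+v_t.
$$

Assume that $v_t$ has a fixed density $\varphi$ and is independent of $u_t$ and the past. Assume also that the outputs are bounded in probability. Take $\mu(du,dy)=\psi(y)\,du\,dy$, with $\psi$ the standard normal density. Then $p_t(\delta_t)=\varphi(v_t)/(a\psi(y_t))$ is bounded in probability. By Theorem 1, $R\to0$ as $N\to\infty$, with no further condition on the maps $F_t$.

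## V. Conclusions and final remarks

For the risk-averse scheme, independence can be replaced by uniform integrability of the admissible conditional laws, and by no weaker condition on that family. The complexity threshold still controls the mistakes, but the window it requires depends strongly on how much information a single scenario can carry.

Some limits should be noted. The necessity statement concerns families of laws, so an individual process may behave well without satisfying Assumption 2. That assumption excludes scenarios that repeat continuous coordinates of their predecessors, such as overlapping regressors. The data may react to the decisions, but the program is fixed, so a program parameterized by the current plant state is not covered. Finally, the lower bounds concern the scheme of [1] rather than all schemes, and they use programs that may be degenerate. The exact logarithmic factor in Theorem 2 for fixed $k$, and the case $\alpha=1$ in Theorem 3, remain open.

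## Appendix A. Proofs of the upper bounds

Lemma 1 is a martingale form of the compression argument of [14]. Lemma 2 is a form of the potential arguments of [10], [11], [15]. The use of stability to find blocks free of support scenarios goes back, for i.i.d. data and blocks of equal length, to [16].

For $n\le N\le t$, define

$$
\Lambda_{t,n}=\sum_{i=t-n+1}^{t}P_i(\mathcal V(x_t)).
$$

This evaluates the realized past conditional laws on the present violation set.

*Lemma 1:* Let $0\le m\le n\le N\le t$. Suppose that on an event $E$ there is a random set $I\subseteq(t-m,t]$, with $|I|\le k$, such that $x_t$ is the solution for the scenarios indexed by $(t-N,t-n]\cup I$. Then

$$
\mathbb E[\mathbb 1_E\Lambda_{t,n}]\le\mathbb E\Big[\mathbb 1_E\sum_{i\in I}\iota_i\Big]+2k+\ln G,\qquad G=\sum_{j=0}^k\binom mj.\qquad\star
$$

*Proof:* Fix a deterministic $J\subseteq(t-m,t]$ with $|J|\le k$. Let $A_J$ be the violation set of the solution for the indices $(t-N,t-n]\cup J$, and put

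$$
Z_J=\prod_{i\in J}e^{-\iota_i}\prod_{i\in(t-n,t]\setminus J}\mathbb 1(\delta_i\notin A_J)\,e^{P_i(A_J)}.
$$

We claim that $\mathbb E[Z_J]\le1$. Condition on $\delta_1,\dots,\delta_{t-n}$. The next $n$ scenarios have density $\prod_ip_i(\delta_i)$ relative to $\mu^n$. In the integral of $Z_J$, each $i\in J$ contributes the factor $p_i(\delta_i)e^{-\iota_i}\le1$, which we replace by one.

Now freeze the variables indexed by $J$, so that $A_J$ is fixed. Each remaining factor depends only on variables up to its own index. Integrate these variables from the last to the first. Each integration gives $(1-P_i(A_J))e^{P_i(A_J)}\le1$. Integrating the frozen variables against $\mu^{|J|}$ proves the claim.

On $E$, the set $A_I=\mathcal V(x_t)$ contains no scenario of the window. Hence $\ln Z_I\ge\Lambda_{t,n}-k-\sum_{i\in I}\iota_i$. Let $U$ equal this right-hand side on $E$ and zero elsewhere. Then $e^U\le1+\sum_JZ_J$. Jensen's inequality gives $\mathbb E[U]\le\ln(1+G)\le k+\ln G$, and the lemma follows. ■

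*Lemma 2:* Let $t$ range over $N$ consecutive times, each at least $N$. Let $1\le n\le N$, $q=\lceil N/n\rceil$ and $L\ge1$. For every realization and all measurable sets $A_t$,

$$
\sum_t\int_{A_t}\min\{p_{t+1},L\}\,d\mu\le qL+\Big(2qL\sum_t\sum_{i=t-n+1}^tP_i(A_t)\Big)^{1/2}.\qquad\star
$$

*Proof:* Split the times into $q$ blocks of length at most $n$. Within one block, define the functions

$$
w_t=\mathbb 1_{A_t}\min\{p_{t+1},L\},\qquad f=\sum_tw_t,\qquad g=\sum_t\mathbb 1_{A_t}\sum_{i=t-n+1}^tp_i.
$$

Since $w_t\le L\mathbb 1_{A_t}$ and $w_u\le p_{u+1}$,

$$
f^2=\sum_tw_t^2+2\sum_tw_t\sum_{u<t}w_u\le Lf+2Lg.
$$

Thus $f\le L+\sqrt{2Lg}$, and so $\int f\,d\mu\le L+(2L\int g\,d\mu)^{1/2}$. Sum over the blocks and apply the Cauchy–Schwarz inequality. ■

*Proof of (3):* For each window, take the shortest support list whose indices come first lexicographically. For $j\in[k+1]$, let $E_{t,j}$ be the event that

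- $s_t\le k$;
- this list has no index in $(t-n_j,t-n_{j-1}]$;
- $\iota_i\le b_j$ for all $i\in(t-n_{j-1},t]$.

On $E_{t,j}$, let $I$ consist of the indices of the list that exceed $t-n_{j-1}$. The list is contained in $(t-N,t-n_j]\cup I$, so by (2) these indices give the solution $x_t$. Apply Lemma 1 with $n=n_j$ and $m=n_{j-1}$. Since $G\le(1+m)^k$,

$$
\mathbb E[\mathbb 1_{E_{t,j}}\Lambda_{t,n_j}]\le\lambda_j. \tag{6}
$$

Let $A_{t,j}$ be $\mathcal V(x_t)$ on $E_{t,j}$ and empty otherwise. This set is determined by $\delta_1,\dots,\delta_t$.

If $s_t\le k$, one of the $k+1$ disjoint stretches $(t-n_j,t-n_{j-1}]$ misses the support list. For that $j$, either $E_{t,j}$ occurs or its third condition fails. The latter has probability at most $n_{j-1}\eta(b_j)$. Separating also the event $p_{t+1}(\delta_{t+1})>L$, we obtain

$$
\mathbb E[M_t]\le\eta(\ln L)+\sum_jn_{j-1}\eta(b_j)+\sum_j\mathbb E\int_{A_{t,j}}\min\{p_{t+1},L\}\,d\mu.
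$$

Use Lemma 2 with $n=n_j$, for which $q\le2N/n_j$. By (6) and Jensen's inequality, the average over $t$ of the $j$-th expected integral is at most $2L/n_j+2\sqrt{L\lambda_j/n_j}$.

We may assume $L\lambda_j\le n_j$, since otherwise (3) exceeds one. As $\lambda_j\ge2$, this gives $2L/n_j\le\sqrt{L\lambda_j/n_j}$, and (3) follows. ■

*Proof of Theorem 2(i):* Apply Lemma 1 with $m=n=N$, $E=\{s_t\le k\}$ and $I$ a shortest support list. Since $G\le(eN/k)^k$ and $\iota_i\le\ln L$, we get $\mathbb E[\mathbb 1_E\Lambda_{t,N}]\le k(3+\ln Y)$. Apply Lemma 2 with $q=1$, taking $A_t=\mathcal V(x_t)$ if $s_t\le k$ and $A_t=\emptyset$ otherwise. Jensen's inequality gives (5). ■

*Proof of Theorem 3(i):* Repeat the preceding argument with the estimate

$$
\sum_{i\in I}\iota_i\le kb+\sum_{i\in(t-N,t]}(\iota_i-b)^+,
$$

and separate the event $p_{t+1}(\delta_{t+1})>L$. For $N\ge k$, $L\ge1$ and $b\ge0$, this gives

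$$
R\le\eta(\ln L)+\frac LN+\left[2L\left(\int_b^\infty\eta(z)\,dz+\frac kN\Big(b+3+\ln\frac Nk\Big)\right)\right]^{1/2}.
$$

Choose $L$ large and then $b$ large. The right-hand side is then at most $\varepsilon$ for all sufficiently large $N/k$.

For the lower bound, take $N=k$ and i.i.d. scenarios uniform on $[d]$. Minimize the sum of the coordinates of $x\ge0$, where scenario $\delta$ requires coordinate $\delta$ to be at least one. No solution is rejected, and $R\ge1-k/d>\varepsilon$ for large $d$. ■

## Appendix B. Proofs of the lower bounds

Both constructions use a *selection rule of depth $k$* on a finite set $\Delta$. It is specified by scores $f_j(\delta;a_1,\dots,a_{j-1})\in\{0,\dots,H\}$, for $j\in[k]$. Given $S$, it computes successively

$$
a_j^*=\max_{\delta\in S}f_j(\delta;a_1^*,\dots,a_{j-1}^*),
$$

where an empty maximum is zero. To "select the largest eligible object" means to give the eligible objects distinct positive scores, in increasing order, and to give everything else score zero.

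*Lemma 3:* Every such rule is realized by a linear program (1) in $2k$ variables that satisfies Assumption 1 and always has complexity at most $k$. A scenario $\delta$ violates its solution exactly when $f_j(\delta;a_1^*,\dots,a_{j-1}^*)>a_j^*$ for some $j$. $\star$

*Proof:* For $a\in\{0,\dots,H\}^k$, put $\Phi(a)=(a_1,a_1^2,\dots,a_k,a_k^2)$. Let $\mathcal X$ be the convex hull of these points, and let

$$
\mathcal X_\delta=\operatorname{conv}\{\Phi(a):a_j\ge f_j(\delta;a_1,\dots,a_{j-1})\text{ for all }j\}.
$$

Minimize the odd-numbered coordinates lexicographically. The point $\Phi(a^*)$ is feasible.

Suppose that a feasible $x$ agrees with $\Phi(a^*)$ in the first $j-1$ pairs of coordinates. In any representation of $x$ as a convex combination of points $\Phi(a)$, each $a_i$ with $i<j$ has mean $a_i^*$ and variance zero. Hence $a_i=a_i^*$ for all points used.

Take a representation within $\mathcal X_\delta$, where $\delta$ attains $a_j^*$, or within $\mathcal X$ if $S$ is empty. It involves only points with $a_j\ge a_j^*$. So coordinate $2j-1$ of $x$ is at least $a_j^*$, and equality forces agreement in the $j$-th pair too. By induction, $\Phi(a^*)$ is the unique solution.

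One maximizer for each $j$ gives a support list. The variance argument also shows that $\Phi(a^*)\in\mathcal X_\delta$ only if $a^*$ itself satisfies the inequalities defining $\mathcal X_\delta$. ■

*Proof of Theorem 2(ii):* The process will write notes that record where earlier scenarios fell. The notes let the same region of $\Delta$ cause mistakes repeatedly.

*Parameters.* Put

$$
h=\Big\lfloor\frac{k-1}2\Big\rfloor,\quad r=\min\Big\{h,\Big\lfloor\frac{\ln Y}9\Big\rfloor\Big\},\quad K=\Big\lfloor\sqrt{\frac{NL}{72rh}}\Big\rfloor,\quad\tau=\Big\lceil\frac{12Kh}L\Big\rceil.
$$

We have $h\le k/2$, $Y\ge e^{9r}$ and $Y\ge L^2\ln Y$. Therefore

$$
K\ge\frac12\sqrt{\frac{NL}{72rh}}\ge\frac1{12}\sqrt{\frac Yr}\ge\max\Big\{r4^r,\frac L{12}\Big\}. \tag{7}
$$

It follows that $h\le\tau\le24Kh/L$ and $3rK\tau\le N$.

*Scenarios.* Let $\rho\in[r]$, $i\in[K]$, $j\in[h]$, $y\in[2r]$ and $D\subseteq[2r]$. The scenarios are a *blank*, the *clocks* $(\rho,i)$, the *notes* $(\rho,i,j,D)$ and the *probes* $(i,j,y)$. The blank has $\mu$-mass $1/2$. Each of the other three types has mass $1/6$, spread uniformly.

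*Program.* Select the lexicographically largest clock $(\rho,i)$. For each $j\in[h]$, use two more stages. The first selects the largest note of the form $(\rho,i,j,D)$, in any fixed order. The second gives score one to the probes $(i,j,y)$ with $y\notin D$, and zero to everything else. If a required selection is missing, all scores at that stage are zero. The depth is $2h+1\le k$, so Lemma 3 applies.

*Process.* To *offer* a set $O$ of non-blank scenarios is to draw each $\delta\in O$ with probability $\min\{L\mu(\delta),1/|O|\}$, and the blank otherwise. The density is at most $L$, since $L\ge2$.

The process runs in cycles of length $2N$. A cycle has $N$ blanks, then $r$ rounds of $3K\tau$ steps each, and then blanks to its end. At the start of round $\rho$, let $D_{ij}$ be the set of $y$ for which the probe $(i,j,y)$ has appeared in the current cycle. The round proceeds as follows.

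1. For $K\tau$ steps, offer the $Kh$ notes $(\rho,i,j,D_{ij})$.
2. For $i=1,\dots,K$ in turn, offer the clock $(\rho,i)$ for $\tau$ steps, and then offer probes for $\tau$ steps. The probes offered are $(i,j,y)$ for $r$ fixed values $y\notin D_{ij}$ and for every $j$ that has not yet produced a probe in these $\tau$ steps.

Each pair $(i,j)$ produces at most one probe per round. Hence $|D_{ij}|<r$, and the required values of $y$ exist.

*Mistakes.* Fix $(\rho,i,j)$. While they are offered, its note, its clock and its set of probes have respective probabilities per step at least

$$
\min\Big\{\frac L{6rKh4^r},\frac1{Kh}\Big\}\ge\frac1{K\tau},\qquad
\min\Big\{\frac L{6rK},1\Big\}\ge\frac1\tau,\qquad
\min\Big\{\frac L{12Kh},\frac1h\Big\}\ge\frac1\tau.
$$

These bounds hold conditionally on the past. So the note, the clock and a probe all appear with probability at least $(1-1/e)^3>1/4$.

On this event, consider the window just before the probe arrives. Its non-blank scenarios are exactly those of the current cycle so far. The selected clock is $(\rho,i)$, and the selected note for $j$ is $(\rho,i,j,D_{ij})$. All earlier probes $(i,j,y)$ have $y\in D_{ij}$. The following stage therefore has value zero, and the new probe is a mistake.

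Distinct triples give distinct mistakes, so $R\ge rKh/(8N)$. The claim follows from (7), $h\ge k/4$ and $r\ge\min\{k,\ln Y\}/18$. ■

*Proof of Proposition 2:* The process will keep a record of its past at $k$ time scales, with rarer scenarios describing longer stretches.

*Process.* A scenario has a *level* $\ell\in\{0,\dots,k\}$ and $k$ *tags*, the $j$-th of which lies in $[m_j^2]$. All levels and tags are independent. The tags are uniform, and $\mathbb P\{\ell\ge j\}=\pi_j$ for $j\in[k]$.

If $\delta_t$ has level $j\ge1$, it also carries a *message*. This consists of the *stamp* $t\bmod m_j^2$ and the list of the $j$-th tags of $\delta_{t-m_j},\dots,\delta_{t-1}$. Entries for non-positive times are set to one.

Under $\mu$, level $j\ge1$ has probability $2^{-j-1}$ and level zero has the rest. Tags and messages are uniform. The density of a scenario of level zero is at most $2$. At level $j$ it is at most

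$$
2^{j+1}m_j^{2m_j+2}\le m_j^{3m_j}.
$$

Let $b\ge\ln2$. The event $\iota_t>b$ requires $\ell\ge j$, where $j$ is the first index with $3m_j\ln m_j>b$, and it is impossible if there is no such index. Its probability is thus at most $\pi_j\le\eta(b)$. For $b<\ln2$ we have $\eta(b)=1$. So Assumption 2 holds.

*Program.* Order the messages of each level by their stamps, breaking ties in a fixed way. A selected message of level $j$ *hides* every scenario whose $j$-th tag is in its list. For $j=k,\dots,1$ in turn, select the largest message among the scenarios of level $j$ that are not hidden by earlier selections. Lemma 3 realizes this rule.

*Mistakes.* Call $t\ge N$ *regular* if, for every $j$, the map $i\mapsto i\bmod m_j^2$ is increasing on $(t-m_j,t+1]$. The other times have asymptotic density at most $\sum_j1/m_j$.

Fix a regular $t$. Let $\sigma_j$ be the last time in the window with level at least $j$, or $t-N$ if there is none. In particular, $\sigma_{k+1}=t-N$. Consider two events.

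- (A) For every $j\in[k]$, we have $\sigma_{j+1}\ge t-m_j$.
- (B) Whenever $\sigma_j>\sigma_{j+1}$, the message of $\delta_{\sigma_j}$ would hide none of the later scenarios among $\delta_{\sigma_{j-1}},\dots,\delta_{\sigma_1},\delta_{t+1}$.

The condition in (A) is automatic for $j=k$. For $j<k$ it fails with probability at most $(1-\pi_{j+1})^{m_j}\le1/m_j$. Given the levels, the $j$-th tag of a later scenario is in the list of $\delta_{\sigma_j}$ with probability at most $1/m_j$. So (B) fails with probability at most $\sum_jj/m_j$.

Assume (A) and (B). We prove two facts by downward induction on $j$:

- at level $j$, the program selects the message of $\delta_{\sigma_j}$ if $\sigma_j>\sigma_{j+1}$, and nothing otherwise;
- after this selection, every scenario of the window with level below $j$ and time at most $\sigma_j$ is hidden.

The second fact is vacuous for $j=k+1$. Assume it for $j+1$. The candidates at level $j$ then have times in $(\sigma_{j+1},t]$. By (A) and regularity, stamps increase on this interval.

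If $\sigma_j=\sigma_{j+1}$, there is no candidate and both facts follow. Otherwise, the latest scenario of level $j$ is $\delta_{\sigma_j}$. By (B) it is not hidden, so its message is selected. By (A), its list covers all times strictly between $\sigma_{j+1}$ and $\sigma_j$. This completes the induction.

Now let $\delta_{t+1}$ have any level $j\ge1$. By (B) it is not hidden, and its stamp exceeds that of the message selected at level $j$, if there is one. Hence it is a mistake. Its level is positive with probability $\pi_1$, independently of (A) and (B). Since $m_j\ge2^{j-1}m_1$,

$$
R\ge\pi_1\Big(1-\sum_{j=1}^k\frac{j+2}{m_j}\Big)\ge\pi_1\Big(1-\frac8{m_1}\Big).\qquad\blacksquare
$$

## References

[1] S. Garatti, A. Carè, and M. C. Campi, "Average number of mistakes in sequential risk-averse scenario decision-making," in *Proc. 63rd IEEE Conference on Decision and Control*, 2024.

[2] G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Mathematical Programming*, vol. 102, pp. 25–46, 2005.

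[3] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM Journal on Optimization*, vol. 19, pp. 1211–1230, 2008.

[4] M. C. Campi and S. Garatti, "Wait-and-judge scenario optimization," *Mathematical Programming*, vol. 167, pp. 155–189, 2018.

[5] S. Garatti and M. C. Campi, "Non-convex scenario optimization," *Mathematical Programming*, vol. 209, 2025.

[6] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

[7] S. Yan, F. Parise, and E. Bitar, "Data-driven approximations of chance constrained programs in nonstationary environments," *IEEE Control Systems Letters*, vol. 6, 2022.

[8] G. Schildbach, L. Fagiano, C. Frei, and M. Morari, "The scenario approach for stochastic model predictive control with bounds on closed-loop constraint violations," *Automatica*, vol. 50, pp. 3009–3018, 2014.

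[9] N. Haghtalab, T. Roughgarden, and A. Shetty, "Smoothed analysis with adaptive adversaries," *Journal of the ACM*, vol. 71, 2024.

[10] A. Block, A. Rakhlin, and A. Shetty, "On the performance of empirical risk minimization with smoothed data," in *Proc. Conference on Learning Theory*, 2024.

[11] M. Blanchard, "Agnostic smoothed online learning without knowledge of the base measure," arXiv:2410.05124.

[12] M. Blanchard, A. Shetty, and A. Rakhlin, "Characterizing online and private learnability under distributional constraints via generalized smoothness," arXiv:2602.20585, 2026.

[13] N. Dunford and J. T. Schwartz, *Linear Operators, Part I: General Theory*. Interscience, 1958.

[14] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik-Chervonenkis dimension," *Machine Learning*, vol. 21, pp. 269–304, 1995.

[15] T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade, "The role of coverage in online reinforcement learning," in *Proc. International Conference on Learning Representations*, 2023.

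[16] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," in *Proc. Conference on Learning Theory*, 2020.
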